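\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newcommand\cA{\mathcal A}
\newcommand\cH{\mathcal H}
\newcommand\one{\mathbf 1}
\newcommand\eps{\varepsilon}
\newcommand\tn[1]{|\!|\!|#1|\!|\!|}
\newcommand\pf[1]{\par\medskip\textit{Proof of #1.}\ }
\begin{document}

\begin{center}\bf\Large
A variational principle for the resolvent norm,\\
\emph{F}-divergence, and invertibility of\\
aperiodic weighted shift operators
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\renewcommand\abstractname{}
\begin{abstract}\noindent
We study weighted shift operators $B$ in $L^p$, $1\le p<\infty$, generated by a nonsingular, possibly irreversible mapping whose periodic points form a null set. For scalar weights we prove that $\|(\lambda-B)^{-1}\|^{-p}$ equals the least $F$-divergence between a probability measure and its image under the adjoint transfer operator, where $F(t)=|t^{1/p}-|\lambda||^p$. For $p=2$ the sup-sums form of this formula holds for matrix weights too. Both results come from a variational principle for polynomials in the shift with matrix coefficients. For matrix weights and all finite $p$ we also find criteria for left and right invertibility of $\lambda-B$, $\lambda\ne0$, and express the spectral radius through Lyapunov exponents and $t$-entropy.
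\end{abstract}

\medskip
\quad\parbox{13cm}{\textbf{Keywords:} \itshape weighted shift, transfer operator, resolvent, $F$-divergence, sup-sums principle, graded dichotomy, $t$-entropy}

\section*{Introduction}

The spectral radius of a weighted shift operator $Bf=b\cdot f\circ\alpha$ was expressed through invariant measures by Kitover and Lebedev (1979) for homeomorphisms \cite{Kit,Leb}, by Latushkin and Stepin for topological Markov chains \cite{LS}, and by Antonevich, Bakhtin and Lebedev for arbitrary mappings \cite{ABL}. The last result runs as follows. Let $\alpha$ be a continuous self-map of a compact space $X$, let $B$ act in $L^p(X,m)$ with $m$ of full support, and suppose that the identity
\[
 \int_X g\,|Bf|^p\,dm=\int_X \cA g\,|f|^p\,dm
\]
defines an operator $\cA$ in $C(X)$. Then $p\ln r(B)$ is the maximum of the $t$-entropy of the transfer operator $\cA$. Bakhtin and Lebedev \cite{BL} showed that the $t$-entropy of an invariant measure $\mu$ equals $-\sup_n D_{KL}(\mu\Vert\cA^{*n}\mu)/n$. Their tool was a sup-sums principle for the $F$-divergence $\rho_F$. It holds for every convex $F$ and includes singular components, but only $F=-\ln$ was needed for the spectral radius.

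The spectral radius tells us when the equation $\lambda f-Bf=g$ can be solved by the Neumann series. It says nothing about the size of the solution, and $B$ is usually far from normal. In this article we show that this size is given exactly by another $F$-divergence. Let $1\le p<\infty$, let $\alpha$ be nonsingular with a null set of periodic points, and let the weight be scalar. Then for each $\lambda$ outside the spectrum
\begin{equation}\label{main}
 \frac1{\|(\lambda-B)^{-1}\|^{p}}=\min_{\nu}\rho_F(\nu,\cA^*\nu),\qquad
 F(t)=\bigl|t^{1/p}-|\lambda|\bigr|^p ,
\end{equation}
where $\nu$ runs over all probability measures on $X$ (Theorem~\ref{t-res}). Inside the spectrum the same minimum determines the infimum of the norms of left inverses. Thus the pseudospectra of $B$ also obey an informational variational principle. It is a convex problem, and it involves one step of the dynamics and no limit in $n$. For $p=2$ the formula extends to matrix weights, with matrix partitions of unity in the sup-sums (Theorem~\ref{t-hilb}). For scalar weights and $p>1$, under a Perron---Frobenius hypothesis, it gives the exact growth of the resolvent at the edge of the spectrum (Theorem~\ref{t-edge}). We know of no earlier variational principle of this kind, even for homeomorphisms.

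Formula \eqref{main} is derived from a more general principle, which computes the norm and the lower bound of every polynomial in the shift with continuous matrix coefficients (Theorem~\ref{t-vp} and Corollary~\ref{c-norm}). Its proof carries two known ideas over to the trees of preimages: the storage functions of Willems \cite{Wil}, and Ma\~n\'e's minimization over measures that annihilate coboundaries \cite{Mane}.

Under the same assumptions on $p$ and $\alpha$ we then settle the solvability of systems $\lambda f-Bf=g$, $\lambda\neq0$. Left invertibility is equivalent to the absence of a projective eigenmeasure (Theorem~\ref{t-left}). Surjectivity is equivalent to a dichotomy whose rank may change along trajectories (Theorem~\ref{t-right}). Finally, we compute the spectral radius by means of $t$-entropy, and show that the spectrum is a disc if $X$ is connected and the shift operator is not surjective (Theorem~\ref{t-disc}).

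For reversible shifts, the equivalence of invertibility and hyperbolicity is classical \cite{Ant,CL}, and the link between right invertibility and graded dichotomy is due to Antonevich \cite{Ant21}. Related results on shadowing, for sequence spaces and for dissipative systems of bounded distortion, are in \cite{BM,CDV,DDM}. For irreversible shifts the closest work is that of Bardadyn and Kwa\'sniewski \cite{BK}, who point out the need for such a theory. They describe the spectrum in Hilbert space for scalar weights, assuming that the weight is close to being invertible or that the transfer operator is of finite type.

\section{Variational principle for functional operators}

Throughout, $X$ is a compact Hausdorff space, $\alpha\colon X\to X$ is continuous, and $A\colon C(X)\to C(X)$ is a \emph{transfer operator}: a positive linear operator with $A(g\circ\alpha\cdot f)=gAf$. Measures on compact spaces are regular Borel measures. We write $\nu[g]=\int g\,d\nu$, and $M(X)$ is the set of probability measures. For $f\in C(X)$ the image of $fA^*\nu$ under $\alpha$ is $(Af)\nu$. Hence
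\begin{equation}\label{module}
 A^*(g\nu)=(g\circ\alpha)\,A^*\nu
\end{equation}
for each $\nu$-integrable Borel function $g$.

We fix $p\in[1,\infty)$ and $m\in M(X)$. The following conditions are assumed in all statements:

\smallskip
a) the support of $m$ is $X$;

b) $m\circ\alpha^{-1}$ and $A^*m$ are absolutely continuous with respect to $m$;

c) the periodic points of $\alpha$ form an $m$-null set.
\smallskip

Let $V=\mathbb C^d$ with the Euclidean norm, and let $L^p=L^p(X,m;V)$. The \emph{shift operator} is
\[
 Tf=w^{1/p}\,f\circ\alpha,\qquad w=\frac{d(A^*m)}{dm}.
\]
By \eqref{module} we have $|Tf|^pm=A^*(|f|^pm)$, so $T$ is bounded. A \emph{weighted shift operator} is $B=aT$, where $a$ is a continuous $d\times d$ matrix function. For an operator $D$ we put
\[
 j(D)=\inf_{\|f\|=1}\|Df\|.
\]
If $D$ is invertible, then $j(D)=1/\|D^{-1}\|$.

Call a measurable set $\Delta$ an \emph{$N$-base} if $\Delta,\alpha^{-1}\Delta,\dots,\alpha^{-N}\Delta$ are pairwise disjoint. Each nonperiodic point has a neighbourhood of this kind. By c) and the regularity of $m$, we obtain

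\smallskip
c$'$) for every $N$ the space is, modulo a null set, a countable disjoint union of $N$-bases.

\begin{remark}\label{r-stone}
The continuity assumptions lose no generality. Let $\beta$ be a nonsingular mapping of a $\sigma$-finite measure space $\Omega$ satisfying c$'$). On a standard space this just means that periodic points form a null set. Let $Bf=b\cdot f\circ\beta$ be bounded in $L^p(\Omega;V)$, with $b$ measurable. After a change of density the measure is a probability. Write $L^\infty(\Omega)=C(X)$. Then the measure and $\beta$ induce $m$ and $\alpha$ on $X$, and the two $L^p$ spaces coincide. Let $A$ be the adjoint of the operator $u\mapsto\|b\|^p\,u\circ\beta$ in $L^1(\Omega)$. Then a) and b) hold, $w=\|b\|^p$, and $B=aT$ with $a=b/\|b\|$ (and $a=0$ where $b=0$). Condition c) holds because clopen $N$-bases cover almost all of $X$. In this model every bounded measurable function has a continuous representative.
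\end{remark}

Let $\cH_n$ be the space of continuous functions $h\colon X\times V^n\to\mathbb R$ such that $h(x,\zeta s)=|\zeta|^ph(x,s)$ for $\zeta\in\mathbb C$. It is naturally identified with $C(X\times\mathbb P(V^n))$, where $\mathbb P$ denotes projectivization, so its positive functionals are measures. The operator $A$ acts in $\cH_n$ through the variable $x$, and
\begin{equation}\label{change}
 \int_{\alpha^{-1}\Delta}h(x,Tz)\,dm=\int_\Delta Ah(x,z)\,dm,\qquad z\in L^p(X,m;V^n),
\end{equation}
for every Borel set $\Delta$. Indeed, for $h=g(x)k(s)$ this is \eqref{module}, and sums of such products are dense.

For $\Phi\in\cH_{n+1}$ and $v\in\cH_n$, $n\ge1$, set
\begin{gather*}
 I_\Phi(f)=\int_X\Phi(x,f,Tf,\dots,T^nf)\,dm,\\
 \partial v(x,s_0,\dots,s_n)=v(x,s_1,\dots,s_n)-Av(x,s_0,\dots,s_{n-1}).
\end{gather*}
By \eqref{change}, $I_{\partial v}=0$.

\begin{definition}
A \emph{conformal measure of order $n$} is a positive functional $\gamma$ on $\cH_{n+1}$ such that $\gamma[\,|s_0|^p]=1$ and $\gamma[\partial v]=0$ for all $v\in\cH_n$. The set of these measures is denoted by $\Gamma_n$.
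\end{definition}

For example, $\Gamma_1$ consists of the couplings of $\nu$ and $A^*\nu$, where $\nu$ is an arbitrary probability measure on $X\times\mathbb P(V)$.

\begin{theorem}\label{t-vp}\textup{(variational principle)}
For every $\Phi\in\cH_{n+1}$,
\[
 \inf_{\|f\|=1}I_\Phi(f)=\min_{\gamma\in\Gamma_n}\gamma[\Phi]
 =\sup\bigl\{c\bigm|\Phi\ge c|s_0|^p+\partial v\ \text{for some}\ v\in\cH_n\bigr\}.
\]
\end{theorem}

\begin{corollary}\label{c-norm}
Let $D=\sum_{k=0}^na_kT^k$ have continuous matrix coefficients, and let $\Phi=|\sum_ka_k(x)s_k|^p$. Then
\[
 j(D)^p=\min_{\gamma\in\Gamma_n}\gamma[\Phi],\qquad \|D\|^p=\max_{\gamma\in\Gamma_n}\gamma[\Phi].
\]
In particular, these numbers are the same for all measures $m$ satisfying \textup{a)--c)}.
\end{corollary}

Conformal measures may be singular with respect to $m$. To reach them, we turn an integral inequality into a pointwise inequality between continuous functions.

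\begin{lemma}\label{l-key}
Suppose that $I_\Phi(f)\ge\delta\|f\|^p$ for some $\delta>0$ and all $f\in L^p$. Then $\Phi\ge\partial v$ for some $v\in\cH_n$. If $p=2$, $n=1$ and $\Phi(x,\cdot)$ is a Hermitian form for each $x$, then $v(x,\cdot)$ can be taken Hermitian too.
\end{lemma}

We turn to the proofs.

\pf{Lemma~\ref{l-key}}
By homogeneity and uniform continuity, for each $\eps>0$ there is $C_\eps$ with
\begin{equation}\label{cont}
 |\Phi(x,\sigma+e)-\Phi(x,\sigma)|\le\eps|\sigma|^p+C_\eps|e|^p,\qquad\sigma,e\in V^{n+1}.
\end{equation}

First let $n=1$. Put $\Psi(x,s,t)=\Phi(x,s,t)-\frac\delta2|s|^p$ and
\begin{equation}\label{rec}
 v_0(x,t)=\Psi(x,0,t),\qquad v_{k+1}(x,t)=\min_{s\in V}\bigl(\Psi(x,s,t)+Av_k(x,s)\bigr).
\end{equation}
We prove by induction that $v_k\in\cH_1$ and
\begin{equation}\label{coerc}
 \Psi(x,s,0)+Av_k(x,s)\ge\tfrac\delta2|s|^p .
\end{equation}

Suppose that \eqref{coerc} holds for some $k$. By \eqref{cont}, the expression minimized in \eqref{rec} is at least $\frac\delta4|s|^p-C|t|^p$, while at $s=0$ it is at most $C|t|^p$. Here $C$ does not depend on $k$. So the minimum is attained, and all minimizers satisfy $|s|^p\le 8C|t|^p/\delta$. It follows that $v_{k+1}\in\cH_1$ and $|v_{k+1}|\le C|t|^p$.

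Now suppose that $v_0,\dots,v_k$ have been constructed in this way, and let us prove \eqref{coerc}. Take $s\in V$ and a $(k+1)$-base $\Delta$, and put $\Delta_i=\alpha^{-i}\Delta$. Let $f=s$ on $\Delta_0$ and $f=0$ outside $\Delta_0\cup\dots\cup\Delta_k$. For $i=1,\dots,k$ in turn, the function $Tf$ is already known on $\Delta_i$, and there we let $f(x)$ be a minimizer in the definition of $v_{k+1-i}(x,Tf(x))$. The choice can be made measurable by the measurable maximum theorem \cite{AB}, and $f\in L^p$ by the bound on minimizers. From \eqref{change} we get, for $1\le i\le k$,
\[
 \int_{\Delta_i}v_{k+1-i}(x,Tf)\,dm=\int_{\Delta_i}\Psi(x,f,Tf)\,dm+\int_{\Delta_{i+1}}v_{k-i}(x,Tf)\,dm .
\]
On $\Delta_{k+1}$ we have $v_0(x,Tf)=\Psi(x,f,Tf)$, and on $\Delta_0$ we have $Tf=0$. Summing and applying \eqref{change} once more gives
\[
 \int_\Delta\bigl(\Psi(x,s,0)+Av_k(x,s)\bigr)\,dm=I_\Psi(f)\ge\tfrac\delta2\|f\|^p\ge\tfrac\delta2|s|^p\,m(\Delta).
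\]
Measurable subsets of bases are bases. So by c$'$) inequality \eqref{coerc} holds almost everywhere, and by a) it holds everywhere. This completes the induction.

We have $v_{k+1}(x,t)-Av_k(x,s)\le\Psi(x,s,t)$ for all $k$. Therefore the average $v=(v_1+\dots+v_N)/N$ satisfies
\[
 \partial v(x,s,t)\le\Psi(x,s,t)+\frac1N\,A(v_0-v_N)(x,s).
\]
Since the $v_k$ are uniformly bounded in $\cH_1$, the right side is at most $\Phi$ for large $N$. The recursion and the averaging preserve Hermitian forms, which gives the last assertion of the lemma.

For $n>1$ we replace $V$ by $V^n$ and set
\[
 \widetilde\Phi(x,z,z')=\Phi(x,z_0,z'_0,\dots,z'_{n-1})+K\sum_{k=1}^{n-1}|z_k-z'_{k-1}|^p .
\]
For $z\in L^p(X,m;V^n)$ let $R=\sum_{k=1}^{n-1}\|z_k-Tz_{k-1}\|^p$. Then $\|z_k-T^kz_0\|^p\le CR$. So \eqref{cont} gives $I_{\widetilde\Phi}(z)\ge\frac\delta2\|z_0\|^p+(K-C')R$, where $C'$ does not depend on $K$. For $K>C'$ this dominates a positive multiple of $\|z\|^p$. By the first part, $\widetilde\Phi(x,z,z')\ge v(x,z')-Av(x,z)$ for some $v\in\cH_n$. It remains to put $z=(s_0,\dots,s_{n-1})$ and $z'=(s_1,\dots,s_n)$. \qed

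\pf{Theorem~\ref{t-vp} and Corollary~\ref{c-norm}}
The functions $g|s_k|^p-(Ag)|s_{k-1}|^p$, $g\in C(X)$, are of the form $\partial v$. Hence $\gamma[\,|s_k|^p]\le\|A\|^k$ on $\Gamma_n$, and $\Gamma_n$ is weak$^*$ compact. If $\|f\|=1$, then the functional $\Phi\mapsto I_\Phi(f)$ belongs to $\Gamma_n$. So the first of the three numbers is at least the second. The second is at least the third by the definition of $\Gamma_n$. If $c$ is smaller than the first number, then Lemma~\ref{l-key} applies to $\Phi-c|s_0|^p$, so the third is at least $c$. The corollary is the theorem for $\Phi$ and $-\Phi$. \qed

\section{Resolvent norm via \emph{F}-divergence}

To $B=aT$ we attach the positive operator $\cA$ in $\cH_1$ given by
\[
 \cA h(x,s)=A\bigl(h(\,\cdot\,,a(\cdot)s)\bigr)(x).
\]
By \eqref{change}, $\int h(x,Bf)\,dm=\int\cA h(x,f)\,dm$. For $d=1$ this is the transfer operator $\cA g=A(|a|^pg)$ in $C(X)$.

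Fix $\lambda\in\mathbb C$ and put $r=|\lambda|$. Let $F(t)=|t^{1/p}-r|^p$ for $t\ge0$ and $F(t)=+\infty$ for $t<0$. This function is convex and lower semicontinuous, and $F(t)/t\to1$ as $t\to+\infty$. For positive measures $\mu,\nu$ on $X$, the sup-sums principle \cite[Theorems 7, 10 and Remark 8]{BL} reads
\begin{equation}\label{supsums}
 \rho_F(\mu,\nu)=\sup_G\sum_{g\in G}\bigl|\nu[g]^{1/p}-r\mu[g]^{1/p}\bigr|^p
 =\int_XF\Bigl(\frac{d\nu_{ac}}{d\mu}\Bigr)d\mu+\nu_s(X).
\end{equation}
Here $G$ runs over finite continuous partitions of unity, and $\nu=\nu_{ac}+\nu_s$ is the Lebesgue decomposition with respect to $\mu$. If $\mu=\xi^p\sigma$ and $\nu=\eta^p\sigma$ with $\xi,\eta,\sigma\ge0$, then \eqref{supsums} becomes
\begin{equation}\label{dens}
 \rho_F(\mu,\nu)=\int_X|r\xi-\eta|^p\,d\sigma .
\end{equation}

\begin{theorem}\label{t-res}\textup{(resolvent via $F$-divergence)}
Let $d=1$. Then for every $\lambda\in\mathbb C$,
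\begin{equation}\label{res}
 j(\lambda-B)^p=\min_{\nu\in M(X)}\rho_F(\nu,\cA^*\nu).
\end{equation}
If this number is positive, then $\lambda-B$ has bounded linear left inverses, and the infimum of their norms is $1/j(\lambda-B)$. In particular, \eqref{main} holds outside the spectrum of $B$.
\end{theorem}

For matrices we use the sup-sums expression. Let $\mathfrak C$ be the $C^*$-algebra of continuous $d\times d$ matrix functions on $X$. A partition of unity in $\mathfrak C$ is a finite family of positive elements whose sum is the identity. For $p=2$ the operator $\cA$ acts on Hermitian forms by $\cA g=A(a^*ga)$, with $A$ applied entrywise.

\begin{theorem}\label{t-hilb}
Let $p=2$, and let $d$ be arbitrary. Then for every $\lambda\in\mathbb C$,
\[
 j(\lambda-B)^2=\min_\nu\,\sup_G\sum_{g\in G}\Bigl(\sqrt{\nu[\cA g]}-|\lambda|\sqrt{\nu[g]}\Bigr)^2,
\]
where $\nu$ runs over the states of $\mathfrak C$ and $G$ over the partitions of unity in $\mathfrak C$.
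\end{theorem}

The case $p=1$ gives the resolvent norm of the transfer operator itself.

\begin{corollary}\label{c-transfer}
If $\lambda$ lies outside the spectrum of $A$ in the complex space $C(X)$, then
\[
 \|(\lambda-A)^{-1}\|^{-1}=\min_{\nu\in M(X)}\bigl\|A^*\nu-|\lambda|\nu\bigr\|,
\]
where the norm on the right is the total variation.
\end{corollary}

At the edge of the spectrum a R\'enyi divergence appears, namely that of the invariant measure $h\nu$ from the eigenmeasure $\nu$.

\begin{theorem}\label{t-edge}
Let $d=1$, $p>1$ and $q=p/(p-1)$. Suppose that $\cA h=r_0^ph$, where $r_0>0$ and $h\in C(X)$ is strictly positive, and that the equation $\cA^*\nu=r_0^p\nu$ has exactly one solution $\nu\in M(X)$. Normalize $h$ by $\nu[h]=1$. Then $r(B)=r_0$ and
\[
 \lim_{|\lambda|\downarrow r_0}\,(|\lambda|-r_0)\,\|(\lambda-B)^{-1}\|=\nu[h^q]^{1/q}.
\]
\end{theorem}

For example, let $\alpha$ be a $C^2$ expanding map of a closed connected manifold, $m$ the normalized volume, and $Bf=f\circ\alpha$. By Ruelle's theorem the hypotheses hold with $r_0=1$, $\nu=m$ and $h$ the invariant density. For $p=2$ the limit is $\sqrt{1+\chi^2}$, where $\chi^2$ is the Pearson divergence of $hm$ from $m$.

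\begin{remark}
The singular term in \eqref{supsums} cannot be omitted. If $B$ is an isometry and $r<1/2$, then $j(\lambda-B)\ge1-r$, whereas for the Dirac measure at a nonperiodic point the integral term is only $r^p$. Condition c) cannot be omitted either: for a one-point space and $B=1$ we have $j(\lambda-B)=|\lambda-1|$, which is not a function of $|\lambda|$.
\end{remark}

\pf{Theorem~\ref{t-res}}
The sup-sums in \eqref{supsums} show that $\rho_F(\nu,\cA^*\nu)$ is weak$^*$ lower semicontinuous in $\nu$, so the minimum exists. If $\|f\|=1$ and $\nu=|f|^pm$, then $\cA^*\nu=|Bf|^pm$, and \eqref{dens} gives $\rho_F(\nu,\cA^*\nu)\le\|\lambda f-Bf\|^p$.

Conversely, let $c<j(\lambda-B)^p$. Lemma~\ref{l-key} provides $v\in C(X)$ such that, with $u=c-Av$,
\begin{equation}\label{cert}
 u(x)|s|^p+v(x)|t|^p\le|\lambda s-a(x)t|^p,\qquad x\in X,\quad s,t\in\mathbb C.
\end{equation}
Take any $\nu\in M(X)$ and write $\nu=\xi^p\sigma$, $A^*\nu=\eta^p\sigma$. Then $\cA^*\nu=|a|^p\eta^p\sigma$. Choosing the arguments of $s,t$ suitably in \eqref{cert}, we get $u\xi^p+v\eta^p\le|r\xi-|a|\eta|^p$. Integration gives
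\[
 \rho_F(\nu,\cA^*\nu)\ge\nu[u]+\nu[Av]=c .
\]
This proves \eqref{res}.

Every left inverse has norm at least $1/j(\lambda-B)$. It remains to construct, for $c>0$, one of norm at most $c^{-1/p}$. By \eqref{cert}, the sets $\{u>0\}$ and $\{v>0\}$ are disjoint, $\lambda\ne0$ if the first is nonempty, and $a\ne0$ on the second. Put
\[
 \omega=u_++Av_+=c+u_-+Av_- .
\]
The norm $\|\cdot\|_\omega$ of $L^p(\omega m)$ is equivalent to the original one. The map $f\mapsto(f,Tf)$ is an isometry of $L^p(\omega m)$ into $L^p(u_+m)\oplus_pL^p(v_+m)$, and it has a contractive left inverse $Q$. Indeed, discard the set $\{w=0\}$ in the second summand and divide by $w^{1/p}$ there. The isometry becomes composition with the map $\mathrm{id}\sqcup\alpha\colon X\sqcup X\to X$, which carries $u_+m\sqcup v_+wm$ to $\omega m$. We take for $Q$ the corresponding conditional expectation.

Given $f,g\in L^p$, put $s=(g+aTf)/\lambda$ on $\{u>0\}$ and $t=(\lambda f-g)/a$ on $\{v>0\}$. Applying \eqref{cert} to $(s,Tf)$ on the first set and to $(f,t)$ on the second, we get
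\[
 u_+|s|^p+v_+|t|^p\le|g|^p+u_-|f|^p+v_-|Tf|^p .
\]
Write $Q(s,t)=Pf+R_0g$ with linear $P$ and $R_0$. Then
\[
 \|Pf+R_0g\|_\omega^p\le\|g\|^p+\|f\|_\omega^p-c\|f\|^p .
\]
Thus $P$ is a strict contraction in $L^p(\omega m)$. Let $R=(1-P)^{-1}R_0$. For $f=Rg$ the last inequality becomes $c\|Rg\|^p\le\|g\|^p$. If $g=(\lambda-B)f$, then $(s,t)=(f,Tf)$, so $Pf+R_0g=f$ and $Rg=f$. \qed

\pf{Theorem~\ref{t-hilb}}
The minimum exists by lower semicontinuity. For a unit vector $f$ take the state $\nu[g]=\langle gf,f\rangle$. Then every sum in the statement equals
\[
 \sum_{g\in G}\bigl(\|g^{1/2}Bf\|-\|g^{1/2}\lambda f\|\bigr)^2\le\sum_{g\in G}\|g^{1/2}(\lambda-B)f\|^2=\|(\lambda-B)f\|^2 .
\]

Conversely, let $c<c'<j(\lambda-B)^2$. Apply Lemma~\ref{l-key} to $|\lambda s-at|^2-c'|s|^2$. We obtain a Hermitian $v\in\mathfrak C$ such that $u=c-Av$ satisfies
\[
 (c'-c)|s|^2+\langle us,s\rangle+\langle vt,t\rangle\le|\lambda s-at|^2 .
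\]
Putting $t=0$, we see that the spectrum of $u$ lies in $(-\infty,r^2)$. Drop the first term and minimize over $s$. This gives $v\le a^*\psi(u)a$, where $\psi(y)=y/(y-r^2)$. Hence $c\le u+\cA\psi(u)$. The same minimization for numbers gives $y\xi^2+\psi(y)\eta^2\le(r\xi-\eta)^2$ for $y<r^2$.

Take a continuous partition of unity $\{\phi_i\}$ on the spectrum of $u$, with supports of small diameter, and points $y_i\in\operatorname{supp}\phi_i$. The elements $g_i=\phi_i(u)$ form a partition of unity in $\mathfrak C$. The sums $\sum y_ig_i$ and $\sum\psi(y_i)g_i$ approximate $u$ and $\psi(u)$ in norm. So, for any prescribed $\eps>0$, a sufficiently fine partition and every state $\nu$,
\[
 c-\eps\le\sum_i\bigl(y_i\nu[g_i]+\psi(y_i)\nu[\cA g_i]\bigr)
 \le\sum_i\Bigl(\sqrt{\nu[\cA g_i]}-r\sqrt{\nu[g_i]}\Bigr)^2 .
\]
This proves the opposite inequality. \qed

\pf{Corollary~\ref{c-transfer}}
The left side equals $j(\lambda-A^*)$. For $p=d=1$ the operator $T$ is the restriction of $A^*$ to $L^1(X,m)$. So $j(\lambda-A^*)\le j(\lambda-T)$, and the latter is the stated minimum by \eqref{dens} and \eqref{res}. On the other hand, \eqref{module} gives $|A^*\sigma|=A^*|\sigma|$ for each complex measure $\sigma$. Hence $\|\lambda\sigma-A^*\sigma\|\ge\|\,r|\sigma|-A^*|\sigma|\,\|$. \qed

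\pf{Theorem~\ref{t-edge}}
Dividing $a$ by $r_0$, we may assume that $r_0=1$. Since $\|B^n\|^p=\|\cA^n\one\|$ and $h$ is comparable with $\one$, we have $r(B)=1$. Write $r=1+\delta$ and $j_\delta=j(\lambda-B)$.

For real $g\in C(X)$, substitute the normalization of $e^{p\delta g}\nu$ in \eqref{res}. Since $\cA^*(e^{p\delta g}\nu)=e^{p\delta g\circ\alpha}\nu$, we get
\[
 \limsup_{\delta\downarrow0}\,j_\delta/\delta\le\|1+g-g\circ\alpha\|_{L^p(\nu)} .
\]
By the Hahn---Banach theorem, the infimum of the right side over $g$ is the maximum of $\nu[k]$ over those $k$ in the unit ball of $L^q(\nu)$ for which $k\nu$ is invariant. The measure $h\nu$ is invariant. It is also ergodic, because the restriction of $\nu$ to an invariant set is again fixed by $\cA^*$. So each such $k$ is a multiple of $h$, and $\limsup j_\delta/\delta\le\nu[h^q]^{-1/q}$.

Now let $\nu_\delta=\xi^p\sigma$ be a minimizer in \eqref{res}, and write $\cA^*\nu_\delta=\eta^p\sigma$. In $L^p(\sigma)$ we have $\|\xi\|=1$ and $\|r\xi-\eta\|=j_\delta\to0$. Hence $\|\cA^*\nu_\delta-\nu_\delta\|\to0$, and $\nu_\delta\to\nu$ weakly$^*$ by uniqueness. Using $\cA h=h$, convexity and H\"older's inequality, we obtain
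\begin{align*}
 (r^p-1)\,\nu_\delta[h]&=\int_X h\bigl((r\xi)^p-\eta^p\bigr)d\sigma\\
 &\le p\int_X h\,(r\xi)^{p-1}(r\xi-\eta)\,d\sigma\le p\,r^{p-1}\nu_\delta[h^q]^{1/q}j_\delta .
\end{align*}
Therefore $\liminf j_\delta/\delta\ge\nu[h^q]^{-1/q}$. \qed

\section{One-sided invertibility for matrix weights}

From now on $d$ and $p\in[1,\infty)$ are arbitrary. One-sided inverses are always bounded and linear.

\begin{theorem}\label{t-left}\textup{(left invertibility)}
For $\lambda\ne0$ the following conditions are equivalent:

\textup{i)} $\lambda-B$ is left invertible;

\textup{ii)} $j(\lambda-B)>0$;

\textup{iii)} there is no $\nu\in M(X\times\mathbb P(V))$ with $\cA^*\nu=|\lambda|^p\nu$.
\end{theorem}

A \emph{subbundle} is a closed subspace $E\subset L^p$ that is invariant under multiplication by bounded measurable scalar functions. It consists of all $L^p$ sections of a measurable field of subspaces $E_x\subset V$, and it is complemented by means of the pointwise orthogonal projection. Its \emph{rank} is $\operatorname{ess\,sup}\dim E_x$.

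\begin{definition}
An operator is \emph{right expanding} if it has a right inverse of spectral radius less than $1$. The operator $B$ has a \emph{graded dichotomy} on an invariant subbundle $E$ if there is an invariant subbundle $S\subset E$ such that $r(B|_S)<1$ and the operator induced on $E/S$ is right expanding.
\end{definition}

The dimension of $S_x$ is allowed to change along trajectories.

\begin{theorem}\label{t-right}\textup{(right invertibility)}
For $\lambda\ne0$ the following conditions are equivalent:

\textup{i)} $\lambda-B$ is right invertible;

\textup{ii)} $\lambda-B$ is surjective;

\textup{iii)} $\lambda^{-1}B$ has a graded dichotomy on $L^p$.
\end{theorem}

The proof of Theorem~\ref{t-right} is an induction on the rank, based on the next lemma.

\begin{lemma}\label{l-impulse}
Let $1-B$ map an invariant subbundle $E$ onto itself. Then there are $\kappa>1$ and $C$ such that for each $g\in E$ one can find $f_n\in E$, $n\in\mathbb Z$, with
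\[
 f_0-Bf_{-1}=g,\qquad f_n=Bf_{n-1}\ \ (n\ne0),\qquad\sum_n\kappa^{|n|}\|f_n\|\le C\|g\|.
\]
Consequently, for $|\zeta|=1$ the equation $(\zeta-B)f=g$ has a solution $f\in E$ with $\|f\|\le C\|g\|$.
\end{lemma}

In the proofs we divide $B$ by $\lambda$ and so assume that $\lambda=1$. We put $q_0(x,s)=|s|^p$ and $q_k=\cA^kq_0$. Each $q_k(x,\cdot)^{1/p}$ is a seminorm, and
\begin{equation}\label{qk}
 \int_{\alpha^{-k}\Delta}|B^kf|^p\,dm=\int_\Delta q_k(x,f)\,dm .
\end{equation}

\pf{Theorem~\ref{t-left}}
By Corollary~\ref{c-norm}, $j(1-B)=0$ if and only if some $\gamma\in\Gamma_1$ is carried by the set $\{s=a(x)t\}$. For such $\gamma$ the measure $\nu[h]=\gamma[h(x,s)]$ satisfies $\nu[\cA h]=\gamma[h(x,at)]=\nu[h]$. Conversely, let $\cA^*\nu=\nu$. Put $\gamma[\Phi]=\nu[A\widehat\Phi]$, where $\widehat\Phi(x,t)=\Phi(x,a(x)t,t)$. This measure is carried by $\{s=a(x)t\}$, and its two marginals are $\nu$ and $A^*\nu$, so $\gamma\in\Gamma_1$. Thus ii) and iii) are equivalent. Clearly i) implies ii).

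Assume ii). Lemma~\ref{l-key} gives $|s-at|^p\ge c|s|^p+\partial v$ with $c>0$. Substitute $s=a(x)t$ and apply $A$. For $h=Av$ we get $\cA h\ge h+cq_1$. Iterating, and using that $|h|$ is bounded by a multiple of $q_0$, we find $C$ such that
\[
 \sum_{i<k<l}q_k\le C(q_i+q_l),\qquad 0\le i<l .
\]
So the sums $\Sigma_l=\sum_{|k-N|<l}q_k$ satisfy $\Sigma_{l+1}\ge(1+1/C)\Sigma_l$ for $1\le l<N$, and $\Sigma_N\le C(q_0+q_{2N})$. Since $\Sigma_1=q_N$, for large $N$ we have
\begin{equation}\label{three}
 q_N(x,s)^{1/p}\le\frac{1}{8d}\,\|s\|_x,\qquad\text{where}\quad\|s\|_x=\bigl(|s|^p+q_{2N}(x,s)\bigr)^{1/p}.
\end{equation}

The norms $\|\cdot\|_x$ depend continuously on $x$. By Auerbach's lemma and compactness, there are bases $e_1(x),\dots,e_d(x)$, constant on the elements of a finite Borel partition, with $\|e_i\|_x\le2$ and with coordinate functionals satisfying $|\ell_i(s)|\le\|s\|_x$.

For $z\in L^p$ let $[z]$ be the density, with respect to $m$, of the image of $|z|^pm$ under $\alpha^{2N}$. By the conditional Minkowski inequality, $(f,z)\mapsto(|f|^p+[z])^{1/p}$ is a seminorm on $L^p\oplus_pL^p$ with values in the Dedekind complete lattice $L^p(X,m;\mathbb R)$. By \eqref{qk}, its value at $(f,B^{2N}f)$ is $\|f(x)\|_x$. The Hahn---Banach---Kantorovich theorem \cite{AB}, applied to real parts, extends the map $(f,B^{2N}f)\mapsto\ell_i(f)$ to a linear map $\Lambda_i$ dominated by this seminorm. In particular, $\|\Lambda_i\|\le1$. Define $K_1$ and $K_2$ by
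\[
 K_1f+K_2z=\sum_{i=1}^dB^N\bigl(\Lambda_i(f,z)\,e_i\bigr).
\]
Then $B^N=K_1+K_2B^{2N}$, and $\|K_1\|,\|K_2\|\le1/4$ by \eqref{three}. The operator
\[
 1-K_1-K_2=(1-B^N)-K_2(1-B^{2N})
\]
is invertible and has the form $K(1-B)$. This proves i). \qed

\pf{Lemma~\ref{l-impulse}}
By the open mapping theorem, the equation $(1-B)f=g$ can be solved in $E$ with $\|f\|\le C_0\|g\|$. Fix $N\ge(4C_0)^p$ and partition $X$, modulo a null set, into $2N$-bases $\Delta$. Put $\Delta_n=\alpha^{-N-n}\Delta$ for $|n|\le N$. These sets are disjoint for fixed $\Delta$, and they partition $X$ modulo a null set for fixed $n$. Solve $(1-B)f^\Delta=\one_{\Delta_0}g$ with the above bound, and put $y_n=\sum_\Delta\one_{\Delta_n}f^\Delta$. Then the $y_n$ satisfy the required equations for $-N<n\le N$, and $\sum_n\|y_n\|^p\le C_0^p\|g\|^p$. So there are $i<0<l$ with $\|y_i\|,\|y_l\|\le\|g\|/4$.

Keep $y_i,\dots,y_{l-1}$ and extend by zeros. The operator $\mathcal D\colon(f_n)\mapsto(f_n-Bf_{n-1})$ takes this sequence to the one with entries $y_i$, $g$, $-y_l$ at the places $i$, $0$, $l$, and zeros elsewhere. Let $\kappa^N=3/2$, and consider the space of sequences in $E$ with the norm $\sum\kappa^{|n|}\|f_n\|$. Applying translates of this construction to all entries of a sequence $\mathbf g$, we obtain $\mathbf f$ with $\|\mathbf f\|\le3NC_0\|\mathbf g\|$ and $\|\mathcal D\mathbf f-\mathbf g\|\le\frac34\|\mathbf g\|$. Successive approximation shows that $\mathcal D$ is surjective, with a bound on the solutions. This is the first assertion. For the second one take $f=\sum\zeta^{-n-1}f_n$. \qed

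\pf{Theorem~\ref{t-right}}
If $B_1R_1=1$ and $B_2R_2=1$, then
\begin{equation}\label{tri}
 \begin{pmatrix}B_1&K\\0&B_2\end{pmatrix}
 \begin{pmatrix}R_1&-R_1KR_2\\0&R_2\end{pmatrix}=1 .
\end{equation}
So a block triangular operator is right invertible, or right expanding, whenever its diagonal blocks are. If $B_2R_2=1$ and $r(R_2)<1$, then $1-B_2=-B_2(1-R_2)$ is right invertible. Hence iii) implies i), and clearly i) implies ii).

For the remaining implication we pass to the model of Remark~\ref{r-stone}, so that all bounded measurable weights are allowed. We prove the following by induction on the rank, for all weights at once: \emph{if $1-B$ maps an invariant subbundle $E$ onto itself, then $B$ has a graded dichotomy on $E$.} Rank zero is trivial. All relations between sets below hold modulo null sets.

Put $h_x(s)=(\sum_{k\ge0}q_k(x,s))^{1/p}\in[0,\infty]$ and
\[
 \tn f^p=\sum_{k\ge0}\|B^kf\|^p=\int_Xh_x(f(x))^p\,dm .
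\]
By Lemma~\ref{l-impulse}, each $g\in E$ can be written, for every $n\ge1$, as
\begin{equation}\label{split}
 g=f_0-B^nf_{-n},\qquad\tn{f_0}\le C\|g\|,\qquad\|f_{-n}\|\le C\kappa^{-n}\|g\|.
\end{equation}

\smallskip
\emph{Step 1: reduction to finite $h_x$.} Let $E_0=\{f\in E\mid\tn f<\infty\}$. Its closure $E_1$ is an invariant subbundle. Suppose that $f\in E$ and $Bf\in E_1$. Write $Bf=f'+g$ with $f'\in E_0$ and $\|g\|$ small. By \eqref{split}, $B(f+f_{-1})\in E_0$, hence $f+f_{-1}\in E_0$. Since $f_{-1}$ is arbitrarily small, $f\in E_1$.

Thus the operator $\bar B$ induced on $E/E_1$ is injective. By \eqref{split} it is invertible, with $\|\bar B^{-n}\|\le C\kappa^{-n}$. In particular $1-\bar B$ is injective, so $1-B$ maps $E_1$ onto itself. By \eqref{tri}, we may replace $E$ by $E_1$.

The sections in $E_0$ take values in the subspaces $\{s\mid h_x(s)<\infty\}$. These subspaces are finite-dimensional, so the same holds for the sections in $E_1$. Hence we may now assume that
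\[
 H(x)=\max\{h_x(s)\mid s\in E_x,\ |s|\le1\}<\infty\quad\text{almost everywhere.}
\]

\emph{Step 2: the entrance set.} Let $M=2(1+C+C\|B\|)$ and $W=\{H>M\}$. On $W$ choose a measurable unit vector $e(x)\in E_x$ with $h_x(e(x))=H(x)$. For a measurable set $\Delta$, let $\alpha^n[\Delta]$ be its essential image, that is, the smallest set whose preimage under $\alpha^n$ contains $\Delta$. Put
\[
 U=\bigcup_{n\ge0}\alpha^n[W],\qquad Z=X\setminus U,\qquad U_0=U\setminus\alpha[U]\subset W .
\]
Then $\alpha^{-1}Z\subset Z$ and $\alpha^{-1}U_0\subset Z$. So the sets $\alpha^{-k}U_0$, $k\ge0$, are pairwise disjoint, and $E_Z=\one_ZE$ is invariant. On $E_Z$ we have $\|f\|\le\tn f\le M\|f\|$ and $\tn{Bf}^p\le(1-M^{-p})\tn f^p$. Hence $r(B|_{E_Z})<1$. If $U$ is null, we are done.

We claim that $H\ge\kappa^n$ on $\alpha^n[W]$. Let $Y=\{H\le K\}$, and suppose that $W\cap\alpha^{-n}Y$ is not null. Let $g$ equal $e$ on this set and zero elsewhere. Multiplying \eqref{split} by $\one_{\alpha^{-n}Y}$, we get
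\[
 M\|g\|\le\tn g\le\tn{f_0}+\tn{\one_Yf_{-n}}\le C(1+K\kappa^{-n})\|g\|.
\]
Since $M\ge2C$, this gives $K\ge\kappa^n$, which proves the claim. As $H$ is finite, the set $\bigcap_n\alpha^n[U]$ is null. Iterating the equality $U=U_0\cup\alpha[U]$, we obtain
\begin{equation}\label{cover}
 U=\bigcup_{n\ge0}\alpha^n[U_0].
\end{equation}

\emph{Step 3: one coordinate can be prescribed on $U_0$.} Put $E_U=\one_UE$ and $B_U=\one_UB$. The operator $B_U$ in $E_U$ represents the action of $B$ on $E/E_Z$. Define a surjection $\Theta\colon E\to L^p(U_0,m;\mathbb C)$ by $\Theta f(x)=\langle f(x),e(x)\rangle$.

On $E_x$ the norm $h_x/H(x)$ is at most the Euclidean norm, and the two agree at $e(x)$. So its supporting functional at $e(x)$ is $\langle\cdot,e(x)\rangle$. Therefore
\begin{equation}\label{theta}
 \|\Theta f\|\le\tn{\one_{U_0}f}/M .
\end{equation}

We claim that for $|\zeta|=1$ the system
\begin{equation}\label{system}
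 (\zeta-B_U)f=g,\qquad\Theta f=y
\end{equation}
has a solution $f\in E_U$ for all $g\in E_U$ and $y\in L^p(U_0,m;\mathbb C)$. By Lemma~\ref{l-impulse}, there is $f\in E$ with
\[
 (\zeta-B)f=g-B(ye),\qquad\|f\|\le C(\|g\|+\|B\|\|y\|).
\]
The function $B(ye)$ is carried by $\alpha^{-1}U_0\subset Z$, so $(\zeta-B_U)\one_Uf=g$. Restricting the equation to the sets $\alpha^{-k}U_0$, we find
\[
 \one_{\alpha^{-k}U_0}f=\zeta^{-k}B^k(\one_{U_0}f-ye),\qquad k\ge1 .
\]
These sets are disjoint, so $\tn{\one_{U_0}f-ye}\le\|f-ye\|\le\|f\|+\|y\|$. By \eqref{theta} and the choice of $M$,
\[
 \|\Theta f-y\|\le\tfrac12(\|g\|+\|y\|).
\]
Successive approximation now proves the claim.

\smallskip
\emph{Step 4: lowering the rank.} The set
\[
 E_2=\{f\in E_U\mid\Theta B_U^nf=0\ \text{for all}\ n\ge0\}
\]
is a $B_U$-invariant subbundle. Every solution of \eqref{system} satisfies
\begin{equation}\label{poly}
 \Theta B_U^nf=\zeta^ny-\sum_{k=0}^{n-1}\zeta^{n-1-k}\,\Theta B_U^kg .
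\end{equation}
Taking $\zeta=1$, $y=0$ and $g\in E_2$, we see that $1-B_U$ maps $E_2$ onto itself.

The maps $\Theta B_U^n$ separate the points of $E_U/E_2$. So, by \eqref{poly}, system \eqref{system} is uniquely solvable on this quotient for $|\zeta|=1$. Its solution operator is therefore holomorphic near the unit circle. The right side of \eqref{poly} is a polynomial in $\zeta$, so all Laurent coefficients of negative index vanish. Hence the solution operator extends holomorphically to a disc of radius greater than $1$, where it still gives the unique solution.

Let $-Rg$ be the solution for $\zeta=0$ and $y=0$. On the quotient we have $B_UR=1$ and $\Theta R=0$. For small $\zeta$ and $y=0$ the solution is $-\sum_{k\ge0}\zeta^kR^{k+1}g$. This operator series has radius of convergence greater than $1$, so $r(R)<1$. Thus $B_U$ is right expanding on $E_U/E_2$.

In particular, each $\Theta B_U^n$ is surjective. Suppose that $(E_2)_x=E_x$ on a set $\Delta\subset\alpha^n[U_0]$ of positive measure. Then $\one_\Delta E\subset E_2$, so all the functions $\Theta B_U^nf$ vanish on $U_0\cap\alpha^{-n}\Delta$. This set has positive measure, which contradicts surjectivity. By \eqref{cover}, $\dim(E_2)_x<\dim E_x$ on $U$. Also $(E_2)_x=0$ on $Z$. So $E_2$ has smaller rank than $E$.

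By the induction hypothesis, $B_U$ has a graded dichotomy on $E_2$, with some subbundle $S'$. Put $S=E_Z\oplus S'$. This subbundle is $B$-invariant. The restriction $B|_S$ is block triangular, and both of its diagonal blocks have spectral radius less than $1$. Finally, $E/S=E_U/S'$, and the operator induced on it is right expanding by \eqref{tri}. \qed

\section{Spectrum via \emph{t}-entropy}

Let $M_\alpha(X)$ be the set of invariant probability measures. By \cite[Theorem 18]{BL}, the $t$-entropy of $A$ at $\mu\in M_\alpha(X)$ is
\begin{equation}\label{tau}
 \tau(\mu)=\inf_{n}\frac1n\int_X\ln\frac{d(A^{*n}\mu)_{ac}}{d\mu}\,d\mu .
\end{equation}
Its expression through continuous partitions of unity shows that it is upper semicontinuous. Write $S_n\varphi=\sum_{i<n}\varphi\circ\alpha^i$. The variational principle \cite[Theorem 5.6]{ABL} states that, for real $\varphi\in C(X)$,
\begin{equation}\label{abl}
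 \lim_{n\to\infty}\frac1n\ln\|A^n(e^{S_n\varphi})\|=\max_{\mu\in M_\alpha(X)}\bigl(\mu[\varphi]+\tau(\mu)\bigr).
\end{equation}
Put $a^{(n)}=a\,(a\circ\alpha)\cdots(a\circ\alpha^{n-1})$, so that $B^n=a^{(n)}T^n$. Let $\chi(\mu)=\inf_n\frac1n\mu[\ln\|a^{(n)}\|]$ be the top Lyapunov exponent.

\begin{theorem}\label{t-disc}
For every continuous matrix weight,
\begin{equation}\label{radius}
 \ln r(B)=\max_{\mu\in M_\alpha(X)}\Bigl(\chi(\mu)+\frac{\tau(\mu)}p\Bigr).
\end{equation}
Suppose in addition that $T$ is not surjective, and that either $X$ is connected or $m$ is invariant and ergodic. Then the spectrum of $B$ is the disc $|\lambda|\le r(B)$.
\end{theorem}

The passage from \eqref{abl} to \eqref{radius} follows the usual scheme for subadditive potentials; compare \cite{CFH,LS}.

\pf{Theorem~\ref{t-disc}}
By \eqref{qk}, $\|B^n\|^p$ is the maximum of $A^n(|a^{(n)}s|^p)(x)$ over $x\in X$ and $|s|=1$. Testing on a basis of $V$ shows that it is comparable with $\|A^n(\|a^{(n)}\|^p)\|$, uniformly in $n$. For $\mu\in M_\alpha(X)$, Jensen's inequality and \eqref{tau} give
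\[
 \ln\mu\bigl[A^n(\|a^{(n)}\|^p)\bigr]\ge\ln\int_X\|a^{(n)}\|^p\,\frac{d(A^{*n}\mu)_{ac}}{d\mu}\,d\mu\ge n\bigl(p\chi(\mu)+\tau(\mu)\bigr).
\]
This proves the lower bound in \eqref{radius}.

For $k=2^i$ put $\varphi_i=\max\{\frac1k\ln\|a^{(k)}\|,\,-i\}$. Split $a^{(n)}$ into blocks of length $k$, and average over the $k$ possible offsets. This gives $\ln\|a^{(n)}\|\le S_n\varphi_i+C_i$. By \eqref{abl},
\[
 p\ln r(B)\le\max_{\mu\in M_\alpha(X)}\bigl(p\mu[\varphi_i]+\tau(\mu)\bigr).
\]
The numbers $\mu[\varphi_i]$ decrease in $i$ by submultiplicativity, and their limit is $\chi(\mu)$ by Kingman's theorem and Fatou's lemma. For a decreasing sequence of upper semicontinuous functions on a compact set, the limit of the maxima is the maximum of the limit. This proves \eqref{radius}.

For the second assertion it suffices, by scaling, to show that the invertibility of $1-B$ implies $r(B)<1$. By Theorem~\ref{t-left} and Lemma~\ref{l-impulse}, the whole unit circle then lies outside the spectrum. The spectral subspace of the unit disc is $S=\{f\mid B^nf\to0\}$, which is a subbundle. The operator induced on $L^p/S$ is invertible, and its inverse has spectral radius less than $1$. Identify $L^p/S$ with the pointwise orthogonal complement $S^\perp$. The induced operator becomes $\bar aT$, where $\bar a(x)\colon S_{\alpha(x)}^\perp\to S_x^\perp$ is the compression of $a(x)$. Since $\bar aT$ is surjective, so is $\bar a(x)$ almost everywhere.

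We show that $\dim S_x$ is constant almost everywhere. If $m$ is invariant and ergodic, this follows from $\dim S^\perp_{\alpha(x)}\ge\dim S^\perp_x$. Let $X$ be connected. For a large $N$ and almost all $x$, formula \eqref{qk} gives $q_N\le q_0/2$ on $S_x$ and $q_N\ge2q_0$ on $S_x^\perp$. Let $X_k$ be the set of points at which the first inequality holds on some $k$-dimensional subspace and the second on some $(d-k)$-dimensional subspace. The sets $X_0,\dots,X_d$ are closed and pairwise disjoint, and by a) they cover $X$. Hence only one of them is nonempty.

Thus $\bar a(x)$ is bijective almost everywhere. Suppose that $S\ne L^p$, and take a unit section $e$ of $S^\perp$. For any scalar $z\in L^p(X,m)$ we can solve $\bar aTf=\bar a\,(z\,e\circ\alpha)$ with $f\in S^\perp$. Then $Tf=z\,e\circ\alpha$, and so $T\langle f,e\rangle=z$. This contradicts the assumption that $T$ is not surjective. Therefore $S=L^p$ and $r(B)<1$. \qed

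\begin{thebibliography}{99}\small

\bibitem{AB} C.\,D.~Aliprantis, K.\,C.~Border, \emph{Infinite Dimensional Analysis}, 3rd ed., Springer, 2006.

\bibitem{Ant} A.\,B.~Antonevich, \emph{Linear Functional Equations. Operator Approach}, Birkh\"auser, 1996.

\bibitem{Ant21} A.\,B.~Antonevich, Right-sided invertibility of binomial functional operators and graded dichotomy, \emph{Contemp. Math. Fundam. Directions} 67 (2021).

\bibitem{ABL} A.\,B.~Antonevich, V.\,I.~Bakhtin, A.\,V.~Lebedev, On $t$-entropy and variational principle for the spectral radii of transfer and weighted shift operators, \emph{Ergodic Theory Dynam. Systems} 31 (2011); arXiv:0809.3116.

\bibitem{BL} V.\,I.~Bakhtin, A.\,V.~Lebedev, Sup-sums principles for $F$-divergence, Kullback---Leibler divergence, and new definition for $t$-entropy, arXiv:1909.06597 (2019).

\bibitem{BK} K.~Bardadyn, B.\,K.~Kwa\'sniewski, Spectrum of weighted isometries: $C^*$-algebras, transfer operators and topological pressure, \emph{Israel J. Math.} 246 (2021); arXiv:1911.04811.

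\bibitem{BM} N.\,C.~Bernardes Jr., A.~Messaoudi, Shadowing and structural stability for operators, \emph{Ergodic Theory Dynam. Systems} 41 (2021).

\bibitem{CFH} Y.-L.~Cao, D.-J.~Feng, W.~Huang, The thermodynamic formalism for sub-additive potentials, \emph{Discrete Contin. Dyn. Syst.} 20 (2008).

\bibitem{CDV} M.~Carvalho, U.\,B.~Darji, P.~Varandas, Shift operators and their classification, arXiv:2407.20890.

\bibitem{CL} C.~Chicone, Yu.~Latushkin, \emph{Evolution Semigroups in Dynamical Systems and Differential Equations}, Amer. Math. Soc., 1999.

\bibitem{DDM} E.~D'Aniello, U.\,B.~Darji, M.~Maiuriello, Generalized hyperbolicity and shadowing in $L^p$ spaces, arXiv:2009.11526.

\bibitem{Kit} A.\,K.~Kitover, Spectrum of automorphisms with weight and the Kamowitz---Scheinberg theorem, \emph{Funct. Anal. Appl.} 13 (1979).

\bibitem{LS} Yu.\,D.~Latushkin, A.\,M.~Stepin, Weighted translation operators and linear extensions of dynamical systems, \emph{Russian Math. Surveys} 46 (1991).

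\bibitem{Leb} A.\,V.~Lebedev, On the invertibility of elements in $C^*$-algebras generated by dynamical systems, \emph{Russian Math. Surveys} 34 (1979).

\bibitem{Mane} R.~Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian systems, \emph{Nonlinearity} 9 (1996).

\bibitem{Wil} J.\,C.~Willems, Dissipative dynamical systems. Part I: General theory, \emph{Arch. Rational Mech. Anal.} 45 (1972).

\end{thebibliography}

\end{document}
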